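# Estimating Divergences between Discrete Decomposable Models from Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A divergence between two high-dimensional distributions is commonly estimated by fitting a graphical model to a sample from each and comparing the fits. If the models have $N$ table entries, fitting them can require $\Omega(N)$ samples. We show that estimating the divergence requires fewer. For any two decomposable models, and more generally any two Bayesian networks, on known and possibly unrelated graphs, every bounded $f$-divergence can be estimated to any fixed additive accuracy from $O(N\log\log N/\log N)$ samples. This covers the total variation distance, the Hellinger distance, the Jensen–Shannon divergence and the $\alpha$-divergences with $0<\alpha<1$. We assume nothing about treewidth, alphabet sizes or the sizes of the probabilities. The bound is optimal in the worst case up to the factor $\log\log N$. The main tool converts factorizations of the kind used to design quantum query algorithms into classical estimators.

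## 1 Introduction

Lee et al. (2023) compute a wide family of divergences exactly between two given decomposable models (DMs). Their motivation is the comparison of two data samples, as in the study of concept drift. In that application the parameters are unknown. How much data does the comparison need? In particular, must there be enough to learn the two models?

For unstructured distributions on $N$ symbols the answer is no. Learning takes $\Theta(N)$ samples, whereas the total variation and Hellinger distances can be estimated from $\Theta(N/\log N)$ (Valiant and Valiant 2011; Jiao, Han and Weissman 2018; Han, Jiao and Weissman 2016). A similar saving is known for the entropy rate of a rapidly mixing reversible Markov chain (Han et al. 2018).

For graphical models, the general distance estimator of Bhattacharyya et al. (2020) learns both models first, and its sample size is at least linear in the number $N$ of table entries. Canonne et al. (2017) prove a lower bound of $\Omega(N/\log N)$, already for independent binary variables. We know of no $o(N)$ upper bound with unrestricted parameters, even for binary variables on a path. Other work tests whether two networks are equal (Daskalakis and Pan 2017; Canonne et al. 2026), uses prefix queries (Price et al. 2026), or takes the parameters as input (Bhattacharyya et al. 2024, 2026).

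The unstructured estimators rely on the divergence being a sum over symbols, whose terms can be approximated separately. In a graphical model the likelihood is a product. With $o(N)$ samples, a typical point may use many table entries that were never observed, and their counts may be strongly dependent.

We show that $O(N\log\log N/\log N)$ samples nevertheless suffice for every pair of graphs (Theorem 6). We obtain this by estimating a more general quantity.

**Definition 1 (Functional $\mathcal F$).** For a continuous, compactly supported $\varphi:\mathbb R\to\mathbb R$, let
$$
\mathcal F(P,Q;\varphi)=\sum_{x:\,P(x)Q(x)>0}P(x)\,\varphi\!\left(\log\frac{P(x)}{Q(x)}\right).
$$

Each model is handled on its own graph, so the union of the two graphs plays no role. All proofs are given in the appendices.

## 2 Background and Notation

### 2.1 Bayesian Networks (BNs)

The variables $X_1,\dots,X_n$ take values in finite sets $\mathcal X_v$ of size at least two. For a set $C$ of variables, write $\mathcal X_C=\prod_{v\in C}\mathcal X_v$. A distribution $P$ is a BN on a directed acyclic graph $\mathcal G$ if
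$$P(x)=\prod_v P(x_v\mid x_{\mathrm{pa}(v)}).$$
The *table size* of $\mathcal G$ is $\sum_v|\mathcal X_{\{v\}\cup\mathrm{pa}(v)}|$.

At each position $v$, a point $x$ determines a *context* and an *entry*:
$$
B_v(x)=\{y:y_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}\},\qquad A_v(x)=B_v(x)\cap\{y:y_v=x_v\}.
$$
If the table size is at most $N$, each entry of positive probability contributes $1$ to the following expectation, so
$$
\mathbb E_{x\sim P}\sum_v\frac1{P(A_v(x))}\le N. \tag{1}
$$

### 2.2 Decomposable Models (DMs)

A DM factorizes over a junction tree of a chordal graph. Root that tree, and introduce the new variables of each maximal clique one at a time. This presents the DM as a BN of table size at most $2\sum_C|\mathcal X_C|$, where $C$ ranges over the maximal cliques. We therefore state all results for BNs.

We write $\mathrm i=\sqrt{-1}$ and put $0^{\mathrm it}=0$. Inner products are conjugate-linear in the first argument. A statistic is *symmetric* if it does not depend on the order of the samples.

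## 3 Bounded Divergences between DMs

**Definition 2 (Bounded $f$-divergence).** Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(1)=0$ and with $f_\infty=\lim_{u\to\infty}f(u)/u$ finite. Then
$$
D_f(P\|Q)=\sum_{Q(x)>0}Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right)+f_\infty\sum_{Q(x)=0}P(x).
$$

Examples are total variation, squared Hellinger distance and Jensen–Shannon divergence. Another is the $\alpha\beta$-divergence with $\alpha,\beta>0$ and $\alpha+\beta=1$, which equals $(1-\sum_xP(x)^\alpha Q(x)^\beta)/(\alpha\beta)$.

**Theorem 1.** *For every bounded $f$-divergence and every $\varepsilon>0$ there is a $\varphi$ such that, for all $P$ and $Q$,*
$$
\big|D_f(P\|Q)-\big(f(0)+f_\infty-\mathcal F(P,Q;\varphi)\big)\big|\le\varepsilon .
$$

**Remark 1.** Suppose $1/R\le P/Q\le R$ for a known constant $R$. Then the Kullback–Leibler and $\chi^2$ divergences are themselves instances of $\mathcal F$, so our result applies to them too.

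## 4 Estimating Functional $\mathcal F$ between DMs

Draw about $N^{0.01}$ test points from $P$. By Fourier approximation of $\varphi$, it is enough to estimate $P(x)^{\mathrm it}$ and $Q(x)^{-\mathrm it}$ at these points, for bounded $t$. An individual estimate may be very noisy. It needs only to have small bias, to be bounded by a small power of $N$, and to be nearly uncorrelated with the others.

### 4.1 Estimators from Kernels

Let $\mathcal P$ be a set of distributions on a finite set $\mathcal Y$.

**Definition 3 (Cost).** A kernel $K:\mathcal P\times\mathcal P\to\mathbb C$ has *cost at most* $C>0$ if
$$
K(\mu,\nu)=\sum_y(\mu(y)-\nu(y))\,k_y(\mu,\nu),\qquad
k_y(\mu,\nu)=\langle b_\mu(y),a_\nu\rangle=\langle a'_\mu,b'_\nu(y)\rangle,
$$
for Hilbert space vectors that satisfy, for every $\mu\in\mathcal P$,
$$
\|a_\mu\|,\ \|a'_\mu\|\le1,\qquad \mathbb E_{y\sim\mu}\|b_\mu(y)\|^2,\ \ \mathbb E_{y\sim\mu}\|b'_\mu(y)\|^2\le C^2 .
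$$

**Theorem 2.** *Let $z:\mathcal P\to\mathbb C$ have modulus one, and suppose that $1-\overline{z(\mu)}z(\nu)$ has cost at most $C$. For all integers $m\ge T\ge1$ there is a symmetric $Z:\mathcal Y^m\to\mathbb C$ such that, on $m$ independent samples from $\mu$:*

1. *$|Z|\le\exp(4T^2/m)$;*
2. *$|\mathbb E_\mu Z|\le1$ for every distribution $\mu$ on $\mathcal Y$;*
3. *$|\mathbb E_\mu Z-z(\mu)|\le4C/T$ for every $\mu\in\mathcal P$.*

This theorem is the source of the logarithmic saving. We can afford $|Z|\le N^{\delta}$ for a small constant $\delta$, so about $C^2/\log N$ samples suffice.

The proof combines ideas from quantum computing, although the samples and the estimator are classical.

- Definition 3 is a form of the dual adversary bound for state conversion (Lee et al. 2011; Belovs 2019).
- Its conversion into a product of reflections is the catalyst argument of Belovs and Yolcu (2023).
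- Reflections can be simulated approximately from copies of a state (Lloyd, Mohseni and Rebentrost 2014; Ji, Liu and Song 2018). This underlies the quadratic sample-to-query lifting of Wang and Zhang (2023).

We make the simulation exact at the price of a larger norm, in the spirit of error cancellation (Temme, Bravyi and Gambetta 2017).

### 4.2 Products of Rare Probabilities

Let $\mathcal Y=\{0,1\}^J$ record membership in $J$ events, which may overlap arbitrarily. Fix signs $s_e\in\{\pm1\}$. For a distribution $\mu$ on $\mathcal Y$, put $p_e=\mu(y_e=1)$ and
$$
\Lambda(\mu)=\sum_es_e\log p_e,\qquad S(\mu)=\sum_e\frac1{p_e},\qquad S'(\mu)=\mathbb E_{y\sim\mu}\Big(\sum_e\frac{s_ey_e}{p_e}\Big)^2 .
$$
Fix $\rho\ge1$ and intervals $I_e\subset\mathbb R$ of length at most $\rho$. Define
$$
\mathcal P(S_1)=\{\mu:\ \log p_e\in I_e\text{ for all }e,\ \ S(\mu)\le S_1,\ \ S'(\mu)\le S_1\}.
$$
For $S_0\ge1$, define the damping factor $d(\mu)=(1+S(\mu)/S_0)^{-1}$. If some $p_e=0$, then $S=\infty$, and we take both $d$ and $d\,e^{\mathrm it\Lambda}$ to be zero.

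**Theorem 3.**

*(a) On $\mathcal P(S_1)$, the kernel $1-e^{\mathrm it(\Lambda(\nu)-\Lambda(\mu))}$ has cost at most $C_0(1+|t|)\sqrt{\rho S_1}$, where $C_0$ is an absolute constant.*

*(b) On the distributions with all $p_e>0$, the kernel $1-e^{\mathrm i\varepsilon(d(\nu)-d(\mu))}$ has cost at most $\varepsilon\sqrt{S_0}$, for every $\varepsilon>0$.*

Neither bound depends on $J$. Together with Theorem 2 they give the following.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$ and $t_0\ge1$. There is a constant $c=c(\varepsilon,t_0)$ with this property. Whenever $|t|\le t_0$ and $m^2\ge c\rho S_0$, there is a symmetric $Z:\mathcal Y^m\to\mathbb C$ such that $|Z|\le\varepsilon^{-1}\exp(c\rho S_0/m)$ and*
$$
\big|\mathbb E_\mu Z-d(\mu)e^{\mathrm it\Lambda(\mu)}\big|\le4\varepsilon
$$
*for every $\mu$ that lies in $\mathcal P(S_0/\varepsilon)$ or has $S(\mu)>S_0/\varepsilon$.*

### 4.3 One Model at a Time

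In a BN, inequality (1) controls $S$, and the Markov property gives $S'\le S$. A pilot sample supplies intervals of length $\rho=O(\log\log N)$. We use Theorem 4 for the rare entries of a test point, and a corrected plug-in estimate for its other entries.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$ and $t_0\ge1$. There is a constant $C$ such that the following holds for all large $N$, with*
$$
M=\lceil N^{0.01}\rceil,\qquad m=\lceil CN\log\log N/\log N\rceil .
$$
*For every graph of table size at most $N$, there is a procedure that takes points $x^1,\dots,x^M$, frequencies $t_1,\dots,t_M\in[-t_0,t_0]$, and $4m$ samples from an unknown BN $P$ on that graph. It returns numbers $Z_j$ with $|Z_j|\le N^{0.001}$.*

*For each $P$ there are random variables $w_j\in[0,1]$ and $\zeta_j\in\mathbb C$, where the $w_j$ do not depend on the frequencies, such that:*

*(a) $|\zeta_j-w_jP(x^j)^{\mathrm it_j}|\le5\varepsilon$, and $w_j=0$ if $P(x^j)=0$.*

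*(b) For fixed points, frequencies and coefficients $|c_j|\le N^{0.001}$, with probability $1-o(1)$,*
$$
\frac1M\sum_jc_j(Z_j-\zeta_j)=o(1).
$$

*(c) If $x^j$ is drawn from $P$ and the other points are fixed arbitrarily, then $\mathbb E w_j\ge1-7\varepsilon$.*

*The $o(1)$ terms are uniform in the graph, $P$, the points, the frequencies and the coefficients.*

The test points must be allowed to be arbitrary, because points drawn from one model may be atypical for the other.

## 5 Sample Complexity

Applying Theorem 5 once to each model gives the main result.

**Theorem 6.** *Fix $\varepsilon>0$, and fix either a functional $\mathcal F(\cdot,\cdot\,;\varphi)$ or a bounded $f$-divergence. There are constants $C$ and $N_0$ with the following property.*

*Let $N\ge N_0$, and let $\mathcal G_P$ and $\mathcal G_Q$ be directed acyclic graphs on the same variables, each of table size at most $N$. There is an estimator that uses at most*
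$$
C\,\frac{N\log\log N}{\log N}
$$
*independent samples from each of $P$ and $Q$. For all BNs $P$ on $\mathcal G_P$ and $Q$ on $\mathcal G_Q$, its error is at most $\varepsilon$ with probability at least $0.9$.*

For DMs on $n$ variables, each of treewidth at most $\omega$ and with alphabets of size at most $q$, one may take $N=nq^{\omega+1}$.

## 6 Comparison with Known Lower Bounds

Two published lower bounds show that Theorem 6 is nearly optimal. Both hold for a sufficiently small constant accuracy.

- For one variable with $N$ values, estimating total variation or squared Hellinger distance needs $\Omega(N/\log N)$ samples (Valiant and Valiant 2011; Han, Jiao and Weissman 2016).
- For two product distributions on $\{0,1\}^n$, estimating total variation needs $\Omega(n/\log n)$ samples (Canonne et al. 2017).

Product distributions factorize over every graph. So for *every* pair of chordal graphs of bounded treewidth, with bounded alphabets, the sample complexity of estimating total variation lies between $\Omega(n/\log n)$ and $O(n\log\log n/\log n)$.

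## 7 Conclusion

The logarithmic advantage of estimating a distance over learning a distribution extends from a single table to arbitrary pairs of BNs, up to a factor $\log\log N$.

We have not closed that last gap. It enters only through $\rho$, the uncertainty about the scale of events that the pilot sample misses. Our result also assumes known graphs and fixed accuracy. It concerns sample complexity alone: we do not claim that the estimator of Theorem 2 can be computed in polynomial time.

## References

- Barbour, A. D.; Hall, P. 1984. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*
- Belovs, A. 2019. Quantum algorithms for classical probability distributions. *ESA*.
- Belovs, A.; Yolcu, D. 2023. One-way ticket to Las Vegas and the quantum adversary. Preprint.
- Bhattacharyya, A.; Cormode, G.; Fu, Y.; Meel, K. S. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.
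- Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Myrisiotis, D.; Pavan, A.; Vinodchandran, N. V. 2024. Total variation distance meets probabilistic inference. *ICML*.
- Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Vinodchandran, N. V. 2020. Efficient distance approximation for structured high-dimensional distributions via learning. *NeurIPS*.
- Canonne, C. L.; Diakonikolas, I.; Kane, D. M.; Stewart, A. 2017. Testing Bayesian networks. *COLT*.
- Canonne, C. L.; Pote, Y.; Scarlett, J.; Yang, J. Q. 2026. Entropy equivalence testing. arXiv:2605.23225.
- Daskalakis, C.; Pan, Q. 2017. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*.
- Han, Y.; Jiao, J.; Lee, C.-Z.; Weissman, T.; Wu, Y.; Yu, T. 2018. Entropy rate estimation for Markov chains with large state space. *NeurIPS*.
- Han, Y.; Jiao, J.; Weissman, T. 2016. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.
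- Ji, Z.; Liu, Y.-K.; Song, F. 2018. Pseudorandom quantum states. *CRYPTO*.
- Jiao, J.; Han, Y.; Weissman, T. 2018. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
- Lee, L. K.; Piatkowski, N.; Petitjean, F.; Webb, G. I. 2023. Computing divergences between discrete decomposable models. *AAAI*. arXiv:2112.04583.
- Lee, T.; Mittal, R.; Reichardt, B. W.; Špalek, R.; Szegedy, M. 2011. Quantum query complexity of state conversion. *FOCS*.
- Lloyd, S.; Mohseni, M.; Rebentrost, P. 2014. Quantum principal component analysis. *Nature Physics*.
- Price, E.; Tian, K.; Xun, Z.; Zhu, Y. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.
- Temme, K.; Bravyi, S.; Gambetta, J. M. 2017. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.*
- Valiant, G.; Valiant, P. 2011. The power of linear estimators. *FOCS*.
- Wang, Q.; Zhang, Z. 2023. Quantum lower bounds by sample-to-query lifting. Preprint.

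## A Proof of Theorem 1

Put $k(u)=f(0)+f_\infty u-f(u)$. Then
$$
D_f(P\|Q)=f(0)+f_\infty-\sum_{P(x)Q(x)>0}Q(x)\,k\big(P(x)/Q(x)\big).
$$
The ratio $k(u)/(1+u)$ tends to zero at both $0$ and $\infty$. Choose $R$ so that $|k(u)|\le\varepsilon(1+u)/2$ whenever $|\log u|\ge R$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[-R,R]$. Take $\varphi(\ell)=\chi(\ell)e^{-\ell}k(e^\ell)$. The error is at most $\frac\varepsilon2\sum_x(P(x)+Q(x))=\varepsilon$. ∎

## B Proof of Theorem 2

Add a dummy symbol $0$ to $\mathcal Y$, and let $\mathcal V=\mathbb C^{\mathcal Y\cup\{0\}}$, with standard basis $(e_y)$. For a distribution $\mu$ on $\mathcal Y$ and phases $\theta\in[0,2\pi)^{\mathcal Y}$, write $\omega=(\mu,\theta)$ and
$$
\phi_\omega=\sum_{y\in\mathcal Y}e^{\mathrm i\theta_y}\sqrt{\mu(y)}\,e_y,\qquad
\psi_\omega=\frac{e_0+\phi_\omega}{\sqrt2},\qquad R_\omega=2\psi_\omega\psi_\omega^*-I .
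$$
We also write $R_\omega$ for its tensor product with an identity.

**Step 1: a Gram identity.** Let $K(\mu,\nu)=1-\overline{z(\mu)}z(\nu)$, with vectors as in Definition 3. For $\mu\in\mathcal P$ put
$$
\beta_\omega=\sum_y\phi_\omega(y)\,e_y\otimes b_\mu(y)-e_0\otimes\mathbb E_{y\sim\mu}b_\mu(y).
$$
Define $\beta'_\omega$ in the same way from $b'$. Both vectors have squared norm at most $2C^2$, and both are annihilated by $\psi_\omega^*\otimes I$.

Let $\omega'=(\nu,\theta')$ with $\nu\in\mathcal P$, and abbreviate $\phi=\phi_\omega$ and $\phi'=\phi_{\omega'}$. Direct expansion gives
$$
\sqrt2\,\langle\beta_\omega,\psi_{\omega'}\otimes a_\nu\rangle=\sum_y\big(\overline{\phi(y)}\phi'(y)-\mu(y)\big)k_y(\mu,\nu),
$$
$$
\sqrt2\,\langle\psi_\omega\otimes a'_\mu,\beta'_{\omega'}\rangle=\sum_y\big(\overline{\phi(y)}\phi'(y)-\nu(y)\big)k_y(\mu,\nu).
$$
The second line minus the first is $K(\mu,\nu)$. Since $K$ is Hermitian, we may average this identity with its conjugate transpose:
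$$
K(\mu,\nu)=\tfrac1{\sqrt2}\big(\langle v^+_\omega,v^-_{\omega'}\rangle+\langle v^-_\omega,v^+_{\omega'}\rangle\big),
$$
where
$$
v^+_\omega=\psi_\omega\otimes(a_\mu\oplus a'_\mu),\qquad v^-_\omega=(-\beta_\omega)\oplus\beta'_\omega .
$$
These vectors lie in a common space $\mathcal V\otimes\mathcal H$, and $R_\omega v^\pm_\omega=\pm v^\pm_\omega$.

Set $v_\omega=\sqrt{C/2}\,v_\omega^++v_\omega^-/(2\sqrt C)$. Then $\|v_\omega\|^2\le2C$ and
$$
\langle v_\omega,v_{\omega'}\rangle-\langle R_\omega v_\omega,R_{\omega'}v_{\omega'}\rangle=1-\overline{z(\mu)}z(\nu).
$$
So the families $1\oplus R_\omega v_\omega$ and $z(\mu)\oplus v_\omega$ have the same Gram kernel. There is therefore an isometry between their closed spans. Extending it by zero gives a contraction $U$, independent of $\omega$, with
$$
U(1\oplus R_\omega v_\omega)=z(\mu)\oplus v_\omega .
$$

**Step 2: a product of reflections.** On $\mathcal K=\mathbb C^T\oplus(\mathcal V\otimes\mathcal H)$, let $U_j$ act as $U$ on the $j$th coordinate together with the second summand, and as the identity on the other coordinates. Put
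$$
u=T^{-1/2}(1,\dots,1)\oplus0,\qquad W_\omega=U_T(I\oplus R_\omega)\cdots U_1(I\oplus R_\omega),\qquad F(\omega)=\langle u,W_\omega u\rangle .
$$
This definition makes sense for every distribution $\mu$, and $|F(\omega)|\le1$.

For $\mu\in\mathcal P$, let $\tilde v=0\oplus v_\omega/\sqrt T$. Step $j$ multiplies the $j$th coordinate of $u+\tilde v$ by $z=z(\mu)$ and restores $\tilde v$. Thus $W_\omega(u+\tilde v)=zu+\tilde v$.

The contraction $W_\omega$ preserves the norm of this vector, so $W_\omega^*(zu+\tilde v)=u+\tilde v$. Expanding with these two identities gives
$$
\langle zu,W_\omega u\rangle=1-\|\tilde v\|^2+\langle\tilde v,W_\omega\tilde v\rangle .
$$
Hence $|F(\omega)-z(\mu)|\le2\|\tilde v\|^2\le4C/T$, for every $\theta$.

**Step 3: replacing reflections by samples.** Let $r=\lfloor m/T\rfloor$, so that $r\ge m/(2T)$. Let $\Pi$ be the orthogonal projection onto the symmetric tensors in $\mathcal V^{\otimes r}\otimes\mathcal V$.

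For a unit vector $\psi$, let $\iota$ be the isometry $\xi\mapsto\psi^{\otimes r}\otimes\xi$. A permutation of the factors compresses under $\iota$ to $I$ if it fixes the last factor, and to $\psi\psi^*$ otherwise. Therefore $\iota^*\Pi\iota=(I+r\psi\psi^*)/(r+1)$. It follows that the fixed operator
$$
\widehat R=\frac{2(r+1)}r\,\Pi-\Big(1+\frac2r\Big)I
$$
satisfies $\iota^*\widehat R\iota=2\psi\psi^*-I$ for every $\psi$. Its eigenvalues are $1$ and $-(1+2/r)$.

Work on $(\mathcal V^{\otimes r})^{\otimes T}\otimes\mathcal K$. Replace the $j$th reflection in $W_\omega$ by $\widehat R$, acting on the $j$th block and on the factor $\mathcal V$ inside $\mathcal K$. Taking the $(u,u)$ entry leaves an operator $O$ on $\mathcal V^{\otimes rT}$ that does not depend on $\omega$. Each block is used only once, so
$$
F(\omega)=\langle\psi_\omega^{\otimes rT},O\psi_\omega^{\otimes rT}\rangle,\qquad \|O\|\le(1+2/r)^T\le e^{4T^2/m}.
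$$

For a histogram $h$ of $rT$ symbols, let $\sigma_h$ be the normalized sum of the basis words with that histogram. Let $\Pr(h)$ be its probability under independent sampling from $(\delta_0+\mu)/2$. Then
$$
\psi_\omega^{\otimes rT}=\sum_h\sqrt{\Pr(h)}\;e^{\mathrm i\sum_{y\in\mathcal Y}h_y\theta_y}\,\sigma_h .
$$
Averaging over independent uniform phases removes the cross terms:
$$
\mathbb E_\theta F(\mu,\theta)=\sum_h\Pr(h)\,\langle \sigma_h,O\sigma_h\rangle .
$$

The estimator takes $rT$ samples, replaces each by $0$ with probability $1/2$, and returns $\langle\sigma_h,O\sigma_h\rangle$ for the resulting histogram. Average it over these coin flips and over all orderings of the $m$ samples. The result is symmetric, is bounded by $\|O\|$, and has mean $\mathbb E_\theta F(\mu,\theta)$. Step 2 gives the remaining claims. ∎

## C Proof of Theorem 3

We use two rules for cost.

1. Multiplying a kernel by $\overline{u(\mu)}u(\nu)$, where $|u|=1$, preserves its cost bound. One multiplies all the vectors by $u$.
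2. Cost bounds add under sums and integrals. Suppose $K_s$ has cost at most $C_s$, and let $C=\int C_s\,ds$. Take direct integrals of the vectors, scaling $a,a'$ by $\sqrt{C_s/C}$ and $b,b'$ by $\sqrt{C/C_s}$.

We also use the identity
$$
1-e^{\mathrm it(w'-w)}=\mathrm it\,(w-w')\int_0^1e^{\mathrm ist(w'-w)}\,ds. \tag{2}
$$
Below, $p_e$ refers to $\mu$ and $p'_e$ to $\nu$.

**Part (b).** Put $\alpha_e(\mu)=d(\mu)/p_e$. Then
$$
d(\mu)-d(\nu)=\frac{d(\mu)d(\nu)}{S_0}\sum_e\frac{p_e-p'_e}{p_ep'_e}
=\sum_y(\mu(y)-\nu(y))\,\frac1{S_0}\sum_ey_e\,\alpha_e(\mu)\alpha_e(\nu).
$$
Take $a_\mu=a'_\mu=\alpha(\mu)/S_0$ and $b_\mu(y)=b'_\mu(y)=(y_e\alpha_e(\mu))_e$. We have $\|a_\mu\|\le dS/S_0\le1$ and $\mathbb E_\mu\|b_\mu\|^2=d^2S\le S_0$. So $d(\mu)-d(\nu)$ has cost at most $\sqrt{S_0}$, and (2) gives (b).

**Part (a).** We introduce a Gaussian kernel $\Omega$, and bound the costs of $(\Lambda(\mu)-\Lambda(\nu))\Omega$ and $1-\Omega$ separately.

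*The kernel $\Omega$.* Give the real Sobolev space $H^1(\mathbb R)$ the inner product $\frac12\int(fg+f'g')$. Evaluation at $r$ is represented by $e^{-|\cdot-r|}$. Let $\Psi(\ell)=\int_0^\ell e^{-|\cdot-r|}\,dr$. Then
$$
\langle\gamma,\Psi(\ell')-\Psi(\ell)\rangle=\int_\ell^{\ell'}\gamma,\qquad
\tfrac12\|\Psi(\ell')-\Psi(\ell)\|^2=\kappa(\ell'-\ell),
$$
where $\kappa(\Delta)=|\Delta|-1+e^{-|\Delta|}$. Put $\Psi_\mu=\bigoplus_e\Psi(\log p_e)$ and
$$
\Omega(\mu,\nu)=e^{-\|\Psi_\nu-\Psi_\mu\|^2/2}=\exp\Big(-\sum_e\kappa(\log p'_e-\log p_e)\Big).
$$

*Divided differences.* With $\Delta=\log p'-\log p$, write
$$
g_1(p,p')=\frac{\log p-\log p'}{p-p'}=\frac{G_1(\Delta)}p,\qquad
g_2(p,p')=\frac{\kappa(\Delta)}{p-p'}=\frac{G_2(\Delta)}p,
$$
extended continuously to $p=p'$. Explicitly,
$$
G_1(\Delta)=\frac\Delta{e^\Delta-1},\qquad
G_2(\Delta)=\begin{cases}G_1(\Delta)-1,&\Delta\le0,\\ e^{-\Delta}-G_1(\Delta),&\Delta\ge0.\end{cases}
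$$
We have $G_1(0)=1$ and $G_2(0)=0$. Both one-sided derivatives of $G_2$ at zero equal $-1/2$, and both $G_1'$ and $G_2'$ are bounded and Lipschitz on $\mathbb R$.

Let $\chi_e$ equal $1$ on $I_e$ and decrease linearly to zero at distance $1$ from $I_e$. For either pair $(g,G)$, define
$$
\gamma_e(r)=p_e^{-1}\,G'(r-\log p_e)\,\chi_e(r).
$$
This function depends on $\mu$ but not on $\nu$. For $\mu,\nu\in\mathcal P(S_1)$,
$$
\|\gamma_e\|^2=O(\rho/p_e^2),\qquad
g(p_e,p'_e)=g(p_e,p_e)+\langle\gamma_e,\Psi(\log p'_e)-\Psi(\log p_e)\rangle .
$$

*A common factorization.* Let $h_y(\mu,\nu)$ denote either $\sum_es_ey_e\,g_1(p_e,p'_e)$ or $\sum_ey_e\,g_2(p_e,p'_e)$. Then
$$
h_y(\mu,\nu)=h_y(\mu,\mu)+\langle\Gamma_\mu(y),\Psi_\nu-\Psi_\mu\rangle,
$$
where $\Gamma_\mu(y)$ is $\bigoplus_e s_ey_e\gamma_e$ in the first case and $\bigoplus_e y_e\gamma_e$ in the second. In both cases
$$
\mathbb E_{y\sim\mu}\|\Gamma_\mu(y)\|^2=\sum_ep_e\|\gamma_e\|^2=O(\rho S_1).
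$$
Moreover, $\mathbb E_{y\sim\mu}h_y(\mu,\mu)^2$ equals $S'(\mu)\le S_1$ in the first case and zero in the second.

Let $\xi$ be an isonormal Gaussian process on $\bigoplus_eH^1(\mathbb R)$. For $0<s\le1$, define vectors in the associated complex $L^2$ space by
$$
a_\mu=e^{\mathrm i\sqrt s\,\xi(\Psi_\mu)},\qquad
b_\mu(y)=\big(h_y(\mu,\mu)+\mathrm is^{-1/2}\xi(\Gamma_\mu(y))\big)\,a_\mu .
$$
The Gaussian identity $\mathbb E[\xi(\Gamma)e^{\mathrm i\xi(w)}]=\mathrm i\langle\Gamma,w\rangle e^{-\|w\|^2/2}$ gives
$$
\langle b_\mu(y),a_\nu\rangle=h_y(\mu,\nu)\,\Omega(\mu,\nu)^s,\qquad
\|b_\mu(y)\|^2=h_y(\mu,\mu)^2+\|\Gamma_\mu(y)\|^2/s .
$$
The kernel $h_y$ is real, and is either symmetric or antisymmetric. So $a'=a$ and $b'=\pm b$ give the second representation in Definition 3.

Now $\sum_y(\mu(y)-\nu(y))h_y(\mu,\nu)$ equals $\Lambda(\mu)-\Lambda(\nu)$ in the first case and $-\log\Omega(\mu,\nu)$ in the second. Therefore both
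$$
(\Lambda(\mu)-\Lambda(\nu))\,\Omega^s\qquad\text{and}\qquad(-\log\Omega)\,\Omega^s
$$
have cost $O(\sqrt{\rho S_1/s})$.

*Conclusion.* Since $s^{-1/2}$ is integrable on $(0,1]$, the kernel $1-\Omega=\int_0^1(-\log\Omega)\Omega^s\,ds$ has cost $O(\sqrt{\rho S_1})$.

Let $K=1-e^{\mathrm it(\Lambda(\nu)-\Lambda(\mu))}$. By the two rules, $K(1-\Omega)$ has cost $O(\sqrt{\rho S_1})$. By (2), $K\Omega$ has cost $O(|t|\sqrt{\rho S_1})$. Adding these proves (a). ∎

## D Proof of Theorem 4

Take $T=\lceil c_1\sqrt{\rho S_0}\rceil$, with $c_1=c_1(\varepsilon,t_0)$ large. If $c$ is large enough, then $\lfloor m/2\rfloor\ge T$. Apply Theorems 2 and 3 to two disjoint sets of $\lfloor m/2\rfloor$ samples. This gives independent statistics $Z_0$ and $Z_1$, each bounded by $\exp(c\rho S_0/(2m))$, such that:

- $|\mathbb E_\mu Z_1|\le1$ always, and $|\mathbb E_\mu Z_1-e^{\mathrm it\Lambda(\mu)}|\le\varepsilon$ on $\mathcal P(S_0/\varepsilon)$;
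- $|\mathbb E_\mu Z_0-e^{\mathrm i\varepsilon d(\mu)}|\le\varepsilon^2$ whenever all $p_e>0$.

The last inequality extends to every $\mu$ by continuity. Hence $\varepsilon^{-1}\operatorname{Im}Z_0$ always has mean within $2\varepsilon$ of $d(\mu)$.

Let $Z$ be the symmetrization of $\varepsilon^{-1}(\operatorname{Im}Z_0)Z_1$. Its mean is within $2\varepsilon$ of $d(\mu)\mathbb E_\mu Z_1$. On $\mathcal P(S_0/\varepsilon)$, that number is within $\varepsilon$ of $d\,e^{\mathrm it\Lambda}$. If $S(\mu)>S_0/\varepsilon$, then $d(\mu)<\varepsilon$, and it is within $2\varepsilon$. ∎

## E Proof of Theorem 5

Number the variables in topological order. Implicit constants may depend on $\varepsilon$ and $t_0$. Put $\tau=N^{-0.9}$, and note that $N/m=o(\log N)$. Split the samples into four batches of size $m$. We call each sample a *row*.

### Step 1: the pilot

Let $\hat P$ be the empirical distribution of batch 1. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every entry or context $E$ satisfies
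$$
|\hat P(E)-P(E)|=O\Big(\sqrt{P(E)\log N/m}+\log N/m\Big). \tag{3}
$$
We condition on a batch satisfying (3). On the exceptional event, set $w_j=\zeta_j=0$.

Call $E$ *dense* if $\hat P(E)\ge\tau$, and *rare* otherwise. Dense events have $\hat P(E)/P(E)=1+o(1)$, and rare events have $P(E)\le2\tau$.

Call a position $v$ dense or rare for $x$ according to the status of $A_v(x)$. Call $x$ *admissible* if it has at most $N^{0.11}$ rare positions and
$$
\sum_{v\text{ dense for }x}\frac1{\hat P(A_v(x))}\le\frac{2N}\varepsilon .
$$
A point drawn from $P$ has at most $2\tau N=2N^{0.1}$ rare positions in expectation. Together with (1), this shows that it is inadmissible with probability at most $\varepsilon+o(1)$.

### Step 2: dense positions

For a dense context $B$ at position $v$, put $k_B=\lfloor m\hat P(B)/2\rfloor$. Record the value of $X_v$ in the first $k_B$ rows of batch 2 that lie in $B$. If any dense context has too few rows, return $Z_j=0$ for all $j$. By Chernoff's bound this has probability $o(1)$.

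We use a standard representation of the rows. For each position and context, prepare an independent infinite list of draws from the conditional distribution, and generate the rows by reading these lists. The recorded values are the first $k_B$ items of each list. In the analysis we use those items even when too few rows occur. This changes the output with probability $o(1)$, and makes different contexts independent.

For a dense entry $A$ with context $B$, let $\pi_A=P(A)/P(B)$. Let $\tilde\pi_A$ be its frequency among the recorded values, and put $\sigma_A=1/(k_B\pi_A)$. For entries $A,A'$ with the same context, define
$$
V_{AA'}=\operatorname{Cov}\Big(\frac{\tilde\pi_A}{\pi_A},\frac{\tilde\pi_{A'}}{\pi_{A'}}\Big)=\frac1{k_B}\Big(\frac{\mathbf 1[A=A']}{\pi_A}-1\Big).
$$
Let $\hat V_{AA'}$ be the same expression with $\pi_A$ replaced by $\hat P(A)/\hat P(B)$. Then $|V_{AA'}|\le\sigma_A$, and (3) gives $\hat V_{AA'}-V_{AA'}=O(\sigma_A^{3/2}\sqrt{\log N})$.

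Also $\sigma_A=O(1/(m\hat P(A)))=O(1/(m\tau))$. Summing over the dense entries of an admissible point therefore gives
$$
\sum_A\sigma_A=o(\log N),\qquad \sqrt{\log N}\sum_A\sigma_A^{3/2}=O(N^{-0.04}). \tag{4}
$$

For an admissible $x^j$, define
$$
Z_j^{\mathrm d}=\prod_{A}\tilde\pi_A^{\,\mathrm it_j}\exp\big((t_j^2+\mathrm it_j)\hat V_{AA}/2\big),\qquad z_j^{\mathrm d}=\prod_A\pi_A^{\mathrm it_j},
$$
where the products run over its dense entries. Since $\hat V_{AA}\le4/(m\hat P(A))$, we always have $|Z_j^{\mathrm d}|\le N^{o(1)}$.

For admissible $x,x'$, define
$$
c(x,x')=\sum_vV_{A_v(x)A_v(x')},
$$
summing over positions that are dense for both points and have $B_v(x)=B_v(x')$. Define $\hat c$ likewise from $\hat V$. By (4), $\hat c-c=O(N^{-0.04})$.

For all $y,y'\ge0$, the function $y^{\mathrm it}(y')^{-\mathrm it'}$ differs from its second-order Taylor polynomial at $(1,1)$ by $O(|y-1|^3+|y'-1|^3)$. Binomial moment bounds give $\mathbb E|\tilde\pi_A/\pi_A-1|^3=O(\sigma_A^{3/2})$. Hence, within one context,
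$$
\mathbb E\Big[\Big(\frac{\tilde\pi_A}{\pi_A}\Big)^{\mathrm it}\Big(\frac{\tilde\pi_{A'}}{\pi_{A'}}\Big)^{-\mathrm it'}\Big]
=\exp\Big(-\frac{t^2+\mathrm it}2V_{AA}-\frac{t'^2-\mathrm it'}2V_{A'A'}+tt'V_{AA'}+O(\sigma_A^{3/2}+\sigma_{A'}^{3/2})\Big).
$$
The corresponding expansion holds for a single factor. Multiplying over independent contexts and using (4), we obtain
$$
\mathbb EZ_j^{\mathrm d}=z_j^{\mathrm d}\,e^{O(N^{-0.04})},\qquad
\mathbb E\big[Z_j^{\mathrm d}\,\overline{Z_l^{\mathrm d}}\big]=z_j^{\mathrm d}\,\overline{z_l^{\mathrm d}}\;e^{t_jt_l\hat c(x^j,x^l)+O(N^{-0.04})}. \tag{5}
$$

*Accept* $j$ if $x^j$ is admissible and, for every admissible $x^l$ with $l\ne j$:

- $|\hat c(x^j,x^l)|\le N^{-0.03}$, and
- $x^j$ lies in no rare entry of $x^l$.

For distinct accepted $j$ and $l$, equation (5) gives $\operatorname{Cov}(Z_j^{\mathrm d},Z_l^{\mathrm d})=O(N^{-0.03})$.

### Step 3: rare positions

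We express each remaining conditional probability as a ratio of probabilities of small events. Different test points will use disjoint events.

*The events.* For each admissible $x^j$ and each of its rare positions $v$, attach to every row an independent Bernoulli mark $u_v^j$ with mean
$$
\eta_v^j=\min\{1,\ \tau/\hat P(B_v(x^j))\}.
$$
The *raw numerator event* is $A_v(x^j)$. The *raw denominator event* is $B_v(x^j)\cap\{u_v^j=1\}$. Each has probability at most $2\tau$.

Let $F_v^j$ be the event that the marked row avoids the following raw events of all other admissible points:

- all their events at positions before $v$;
- their denominator events at position $v$.

The two *trimmed events* of $j$ at $v$ are its raw events intersected with $F_v^j$.

Trimmed events of distinct accepted points are disjoint. At different positions, the later event excludes the earlier one. At the same position, each excludes the other point's denominator event. The two numerator events are different entries, by the acceptance rule.

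*Their probabilities.* Fix an admissible $x^j$, and write
$$
\pi_v=P(x_v^j\mid x^j_{\mathrm{pa}(v)}),\qquad \eta_v=\eta_v^j,\qquad q_v=\Pr(B_v(x^j)\cap F_v^j).
$$
If the context has probability zero, set $\pi_v=0$.

Condition on the coordinates and marks before $v$, and on the other points' marks at $v$. This determines whether $B_v(x^j)\cap F_v^j$ occurs, and it determines all trimmed events at earlier positions. When that event occurs, the trimmed numerator and denominator events have conditional probabilities $\pi_v$ and $\eta_v$. Their unconditional probabilities are therefore $\pi_vq_v$ and $\eta_vq_v$.

Let $\mu_j$ be the law of a marked row's membership pattern in the trimmed events of $j$. Give numerator events sign $+1$ and denominator events sign $-1$. If $S(\mu_j)<\infty$, then
$$
\Lambda(\mu_j)=\sum_{v\text{ rare}}\log(\pi_v/\eta_v).
$$
The same conditioning shows that the variables
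$$
\frac{\mathbf 1[\text{trimmed numerator at }v]}{\pi_vq_v}-\frac{\mathbf 1[\text{trimmed denominator at }v]}{\eta_vq_v}
$$
are martingale differences. Each has second moment at most $1/(\pi_vq_v)+1/(\eta_vq_v)$. Therefore
$$
S'(\mu_j)\le S(\mu_j). \tag{6}
$$

We also have $\pi_v/\eta_v\le4$. This is clear if $\eta_v=1$. Otherwise the context $B$ is dense, and for the rare entry $A$ we get $\pi_v/\eta_v=P(A)\hat P(B)/(\tau P(B))\le4$. Hence
$$
S(\mu_j)\le5\sum_{v\text{ rare}}\frac1{\Pr(A_v(x^j)\cap F_v^j)}. \tag{7}
$$

*The intervals.* Let $\tilde p_e$ be the frequency of a trimmed event $e$ in batch 3. Let $I_e$ be the image under $\log$ of
$$
\begin{cases}[\tilde p_e/2,\ 2\tilde p_e],&\text{if }\tilde p_e\ge(\log N)^2/m,\\[2pt] [\varepsilon^2/N,\ 2(\log N)^2/m],&\text{otherwise.}\end{cases}
$$
For large $N$, every $I_e$ has length at most $\rho=4\log\log N$.

There are fewer than $N$ trimmed events, so the analogue of (3) holds for all of them with probability $1-o(1)$. Call batch 3 *good* in that case.

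Set $S_0=N/\varepsilon$. If $S(\mu_j)\le S_0/\varepsilon$, every trimmed event of $j$ has probability at least $\varepsilon^2/N$. For a good batch 3, this and (6) show that $\mu_j\in\mathcal P(S_0/\varepsilon)$. So Theorem 4 applies to $\mu_j$ whatever the value of $S(\mu_j)$.

*The estimator.* Apply Theorem 4, with frequency $t_j$, to the membership patterns of batch 4. Multiply its output by $\prod_v\eta_v^{\mathrm it_j}$, and call the result $Z_j^{\mathrm r}$. If there are no rare positions, put $Z_j^{\mathrm r}=1$.

Choose the constant $C$ in the definition of $m$ large enough that
$$
|Z_j^{\mathrm r}|\le\varepsilon^{-1}\exp(c\rho S_0/m)\le N^{0.0005}.
$$
Conditionally on a good batch 3,
$$
\Big|\mathbb EZ_j^{\mathrm r}-d(\mu_j)\prod_{v\text{ rare}}\pi_v^{\mathrm it_j}\Big|\le4\varepsilon. \tag{8}
$$

*Covariances.* By symmetry, $Z_j^{\mathrm r}$ depends only on the multiset of rows that fall in the trimmed events of $j$. For distinct accepted $j$ and $l$, these two regions are disjoint. Their total probability $p$ is at most $8\tau N^{0.11}$.

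The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ (Barbour and Hall 1984). With a Poisson number of rows in the union, the two multisets would be independent. Thus
$$
|\operatorname{Cov}(Z_j^{\mathrm r},Z_l^{\mathrm r})|=O(pN^{0.001})=O(N^{-0.7}).
$$

### Step 4: claims (a) and (b)

For accepted $j$, put $Z_j=Z_j^{\mathrm d}Z_j^{\mathrm r}$ and $w_j=d(\mu_j)$. Otherwise put $Z_j=w_j=0$. Then $|Z_j|\le N^{0.001}$, and $w_j$ depends only on $P$, batch 1 and the test points.

If $P(x^j)=0$, some entry of $x^j$ has probability zero. That entry is rare, so $w_j=0$.

If batch 3 is good, let $\zeta_j$ be the mean of $Z_j$ given batches 1 and 3, computed with the independent lists of Step 2. Otherwise put $\zeta_j=w_jP(x^j)^{\mathrm it_j}$. The dense and rare factors are conditionally independent, so (5) and (8) prove (a).

Given a good batch 3, the two covariance bounds imply $|\operatorname{Cov}(Z_j,Z_l)|\le N^{-0.02}$ for $j\ne l$. The conditional variance of $M^{-1}\sum_jc_jZ_j$ is then at most
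$$
N^{0.002}\big(N^{0.002}/M+N^{-0.02}\big)=o(1).
$$
Chebyshev's inequality proves (b).

### Step 5: claim (c)

Fix the other test points and draw $x=x^j$ from $P$. By Step 1, inadmissibility has probability at most $\varepsilon+o(1)$.

*The covariance test.* Fix an admissible point $x'$. At its dense positions, write $A_v=A_v(x')$ and $B_v=B_v(x')$. The sum
$$
c_0(x)=\sum_{v\text{ dense for }x'}\frac{\mathbf 1[x\in B_v]}{k_{B_v}}\Big(\frac{\mathbf 1[x\in A_v]}{\pi_{A_v}}-1\Big)
$$
consists of martingale differences. Hence
$$
\mathbb Ec_0(x)^2\le\sum_v\frac{P(B_v)}{\pi_{A_v}k_{B_v}^2}=O\Big(\sum_v\frac1{m^2P(A_v)}\Big)=O(N/m^2).
$$

The difference $c(x,x')-c_0(x)$ is the sum of $\mathbf 1[x\in B_v]/k_{B_v}$ over those of these positions that are rare for $x$. For admissible $x$, Cauchy–Schwarz bounds its square by $N^{0.11}\sum_v\mathbf 1[x\in B_v]/k_{B_v}^2$. This has expectation $O(N^{1.11}/m^2)$.

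Recall that $\hat c-c=O(N^{-0.04})$. By Markov's inequality, the probability that $x$ is admissible and $|\hat c(x,x')|>N^{-0.03}$ is $O(N^{1.17}/m^2)$. Summing over the other test points gives $o(1)$.

*Shared entries and damping.* For the analysis, give $x$ fresh marks $u_v^l$ for all $l\ne j$. It lies in a raw event of another point with probability at most $4\tau N^{0.11}M=o(1)$.

Outside that event, $x$ lies in no rare entry of another admissible point, and it belongs to every $F_v^j$. The events $F_v^j$ do not depend on $x^j$. The calculation behind (1) therefore gives
$$
\mathbb E\sum_v\frac{\mathbf 1[x\in F_v^j]}{\Pr(A_v(x)\cap F_v^j)}\le N .
$$
By (7) and the inequality $1-d\le S/S_0$, damping contributes at most $5N/S_0=5\varepsilon$ to $\mathbb E(1-w_j)$.

Altogether, $\mathbb E(1-w_j)\le6\varepsilon+o(1)\le7\varepsilon$. ∎

## F Proof of Theorem 6

By Theorem 1 it is enough to treat $\mathcal F(P,Q;\varphi)$. We may assume $\varphi\ne0$. Let $\varphi$ be supported in $[-R,R]$, and put $\varphi(+\infty)=0$.

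Convolution with a sufficiently narrow Fejér kernel gives a function
$$
\varphi_0(\ell)=\int_{-t_0}^{t_0}h(t)e^{\mathrm it\ell}\,dt,\qquad \|\varphi-\varphi_0\|_\infty\le\varepsilon/4,\qquad 0<H=\int|h|<\infty .
$$
Let $\varepsilon'>0$ be a small constant, chosen at the end.

**The estimator.** Draw $x^1,\dots,x^M$ from $P$. Independently draw $t_1,\dots,t_M$ with density $|h|/H$, and put $\beta_j=h(t_j)/|h(t_j)|$.

Apply Theorem 5 with accuracy $\varepsilon'$ and fresh samples. Use frequencies $t_j$ for $P$ and $-t_j$ for $Q$. Return the real part of
$$
\widehat{\mathcal F}=\frac HM\sum_j\beta_jZ_j^PZ_j^Q .
$$
This uses at most $4m+M$ samples from each model.

**Removing the noise.** Condition on the test points and frequencies. The runs for $P$ and $Q$ are then independent.

First condition on the run for $Q$, and apply Theorem 5(b) to $P$ with coefficients $\beta_jZ_j^Q$. Then condition on the run for $P$, and apply it to $Q$ with coefficients $\beta_j\zeta_j^P$. With probability $1-o(1)$,
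$$
\widehat{\mathcal F}=\frac HM\sum_j\beta_j\zeta_j^P\zeta_j^Q+o(1).
$$
Write $L_j=\log(P(x^j)/Q(x^j))$ and $w_j=w_j^Pw_j^Q$. By Theorem 5(a), the right side equals
$$
\frac HM\sum_j\beta_jw_je^{\mathrm it_jL_j}+O(H\varepsilon')+o(1).
$$
Terms with $L_j=+\infty$ have $w_j=0$ and are read as zero.

**Averaging the frequencies.** The weights do not depend on the frequencies. Given the weights and the test points, the terms $H\beta_jw_je^{\mathrm it_jL_j}$ are independent, are bounded by $H$, and have means $w_j\varphi_0(L_j)$. So with probability $1-o(1)$,
$$
\Big|\widehat{\mathcal F}-\frac1M\sum_jw_j\varphi(L_j)\Big|\le\frac\varepsilon4+O(H\varepsilon')+o(1).
$$

**Removing the weights.** Whenever $\varphi(L_j)\ne0$, we have $P(x^j)\le e^RQ(x^j)$. Applying Theorem 5(c) to both models gives
$$
\mathbb E\big[(1-w_j)|\varphi(L_j)|\big]\le7\varepsilon'(1+e^R)\|\varphi\|_\infty .
$$
By Markov's inequality, with probability at least $0.95$, replacing every $w_j$ by $1$ changes the average by at most $140\varepsilon'(1+e^R)\|\varphi\|_\infty$.

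Finally, $M^{-1}\sum_j\varphi(L_j)$ is an average of bounded independent variables with mean $\mathcal F(P,Q;\varphi)$. It is within $o(1)$ of that mean with probability $1-o(1)$.

Choose $\varepsilon'$ small in terms of $\varepsilon$, $H$, $R$ and $\|\varphi\|_\infty$, and then take $N_0$ large. The total error is at most $\varepsilon$ with probability at least $0.9$. ∎
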